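# Pontryagin Type Conditions for Differential Inclusions without Convexity

Claude

*Autonomous unpublished manuscript*

The Pontryagin type conditions of Kaskosz and Lojasiewicz attach a costate to each Lipschitz selection of a convex velocity set that generates an optimal arc. We prove these conditions for strong local minimizers of integrably bounded Lipschitz differential inclusions with arbitrary compact velocity sets. Any Lipschitz selection of the convex hull that generates the minimizer may be used, and transversality is expressed through the limiting normal cone to an arbitrary closed endpoint set. The velocity sets need only be measurable in time, the endtimes may be free, and a state constraint is allowed if it is inactive at free endtimes. The proof rests on an exact relaxation theorem, which converts a robustly regular solution of the convexified constraints into an ordinary trajectory with no endpoint error.

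## 1. INTRODUCTION

We study the problem

$$
\begin{aligned}
&\text{Minimize } g(a,x(a),b,x(b))\\
&\text{over intervals } [a,b] \text{ and arcs } x\in W^{1,1}([a,b];\mathbb R^n) \text{ with}\\
&\quad \dot x(t)\in F(t,x(t))\quad\text{a.e.},\\
&\quad (a,x(a),b,x(b))\in S,\\
&\quad h(t,x(t))\le 0\quad\text{for all } t\in[a,b].
\end{aligned}\tag{P}
$$

The sets $F(t,x)$ are not assumed convex. A solution of the inclusion is a *trajectory*, and it is *admissible* if it meets the other two constraints. We add the word *relaxed* when $F$ is replaced by $\operatorname{co}F$.

Fix a relaxed admissible arc $z$ on $[\alpha,\beta]$, where $\alpha<\beta$, and a number $w>0$. Arcs are extended by constants outside their domains. An arc $x$ on $[a,b]$ is *nearby* if $|a-\alpha|$, $|b-\beta|$ and $\|x-z\|_\infty$ are less than $w$. If $z$ is admissible and no nearby admissible arc has lower cost, then $z$ is a *strong local minimizer*.

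Put $\bar e=(\alpha,z(\alpha),\beta,z(\beta))$, let $B$ be the closed unit ball, and let

$$\Omega=\{(t,x):\alpha-w<t<\beta+w,\ |x-z(t)|<w\}.$$

Our hypotheses are as follows.

(H1) *On $\Omega$, the multifunction $F$ has nonempty compact values and is measurable in $t$.*

(H2) *There is an integrable function $k_F$, essentially bounded near $\alpha$ and $\beta$, such that on $\Omega$*

$$F(t,x)\subset k_F(t)B,\qquad F(t,x)\subset F(t,y)+k_F(t)|x-y|B.$$

(H3) *On $\Omega$, the function $h$ is upper semicontinuous, and Lipschitz in $x$ uniformly in $t$.*

(H4) *The function $g$ is Lipschitz near $\bar e$, and $S$ is closed.*

(H5) *For each of $t=\alpha,\beta$, either $h(t,z(t))<0$ or $S$ fixes that endtime.*

We recall what is known. For convex $F$, Kaskosz and Lojasiewicz [7] showed that to every Lipschitz selection $\phi$ of $F$ generating a minimizer $z$ there corresponds a costate with

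$$-\dot p(t)\in\operatorname{co}\partial_x\langle p(t),\phi(t,z(t))\rangle,\qquad \langle p(t),\dot z(t)\rangle=H(t,z(t),p(t)),\tag{1.1}$$

where $H(t,x,p)=\max\{\langle p,v\rangle:v\in F(t,x)\}$. Loewen and Vinter [9] derived (1.1) by shrinking $F$ to $\phi+\varepsilon(F-\phi)$. State constraints were treated by Frankowska and Kaskosz [3], and free endtimes with measurable data by Rowland and Vinter [13], whose paper is our starting point. (The costate inclusion in the main theorem of [13] is printed with $H$ in place of $\langle p,\phi\rangle$; the form proved there is that of (1.1).)

Convexity has since been removed from the other principal necessary conditions, the Euler–Lagrange and Hamiltonian inclusions, with limiting normals in the transversality condition; see Ioffe [6], Vinter [16] and Clarke [2]. Conditions (1.1) present a particular difficulty. A nonconvex $F$ may have no continuous selection, so $\phi$ must be taken from $\operatorname{co}F$. The shrunken inclusion is then no longer contained in $F$. Its trajectories can be approximated by those of $F$, but the approximations miss $S$.

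Nonconvex versions of (1.1) were obtained by Tuan [15] and Zhu [18]. The usual way to remove the endpoint error, which goes back to Warga [17], combines continuous approximation of relaxed arcs (see [4]) with a fixed point theorem. It needs a suitable convex approximation to the endpoint constraint. An example of Bressan [1] shows that this kind of topological separation can fail for a general closed set, even with Clarke's tangent cone. To our knowledge, (1.1) with limiting transversality has not been established for general nonconvex Lipschitz $F$ and closed $S$, even for fixed endtimes and no state constraint. We prove it here in the full setting of [13].

Our method uses no fixed point theorem and no smoothness. We cut time into short cells and try, on each, to deform a relaxed arc into a trajectory without changing its increment. A failure reveals a new direction in which the increment can be moved. A few such cells are then set aside to cancel errors in a larger cell. After $n$ rounds of failure no new direction remains. Such a count of dimensions is familiar from Krener's work on smooth systems [8]. The main task here is to keep the directions available at all smaller scales while the relaxed arc is repeatedly corrected.

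We write $\partial$ for the limiting subdifferential and $N_S$ for the limiting normal cone. Thus $\operatorname{co}\partial$ is Clarke's generalized gradient. For the state constraint we use

$$\partial_x^+h(t,x)=\operatorname{co}\{\lim\gamma_i:\gamma_i\in\operatorname{co}\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

For a real function $\chi$ essentially bounded near $s$, the set $\operatorname{co}\operatorname{ess}_{t\to s}\chi(t)$ is the closed interval between its essential lower and upper limits at $s$.

## 2. PONTRYAGIN TYPE CONDITIONS

**Definition 2.1.** A *Carathéodory selection* of $\operatorname{co}F$ is a map $\phi:\Omega\to\mathbb R^n$ with $\phi(t,x)\in\operatorname{co}F(t,x)$ such that $\{\phi\}$ satisfies (H1) and (H2), possibly with another function $k_F$.

There is always such a selection with $\dot z(t)=\phi(t,z(t))$ a.e. on $[\alpha,\beta]$; see [7].

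**Theorem 2.1.** *Assume (H1)–(H5), and suppose that no nearby admissible arc has cost less than $g(\bar e)$. Let $\phi$ be any Carathéodory selection of $\operatorname{co}F$ with $\dot z(t)=\phi(t,z(t))$ a.e. on $[\alpha,\beta]$. Then there exist $\lambda\ge0$, real numbers $h_0,h_1$, an arc $p$, a nonnegative measure $\mu$ on $[\alpha,\beta]$ and a bounded Borel function $\gamma$, with*

$$\lambda+\|p\|_\infty+\mu([\alpha,\beta])=1,$$

*having the following properties. Put $q(t)=p(t)+\int_{[\alpha,t)}\gamma\,d\mu$ for $t<\beta$, and $q(\beta)=p(\beta)+\int_{[\alpha,\beta]}\gamma\,d\mu$. Then*

$$-\dot p(t)\in\operatorname{co}\partial_x\langle q(t),\phi(t,z(t))\rangle\quad\text{a.e.},\tag{2.1}$$

$$\langle q(t),\dot z(t)\rangle=H(t,z(t),q(t))\quad\text{a.e.},\tag{2.2}$$

$$h_0\in\operatorname{co}\operatorname*{ess}_{t\to\alpha}H(t,z(\alpha),p(\alpha)),\qquad h_1\in\operatorname{co}\operatorname*{ess}_{t\to\beta}H(t,z(\beta),q(\beta)),\tag{2.3}$$

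$$(-h_0,p(\alpha),h_1,-q(\beta))\in\lambda\,\partial g(\bar e)+N_S(\bar e),\tag{2.4}$$

$$\gamma(t)\in\partial_x^+h(t,z(t))\ \ \mu\text{-a.e.},\qquad\operatorname{supp}\mu\subset\{t:\partial_x^+h(t,z(t))\ne\varnothing\}.\tag{2.5}$$

*If there is no nearby admissible arc at all, one can take $\lambda=0$.*

The first assertion applies to every strong local minimizer. It removes the convexity hypothesis from [13], and replaces the Clarke gradients and normals in the transversality condition by the smaller limiting ones.

The last assertion says that a relaxed admissible arc which is not a limit of admissible arcs is an abnormal extremal for every selection generating it. For earlier relations between relaxation gaps and abnormality, see Warga [17] and Palladino and Vinter [11].

## 3. PROOF OF THEOREM 2.1

The proof starts from an exact relaxation theorem, established in Sections 4 and 5. Let $F$ be defined on $[0,T]\times\mathbb R^n$, with nonempty compact values, measurable in $t$, and such that

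$$F(t,x)\subset B,\qquad F(t,x)\subset F(t,y)+|x-y|B.\tag{3.1}$$

Let $\Theta$ be a complete metric space. Let $f(t,x,\theta)\in\operatorname{co}F(t,x)$ be measurable in $t$ and $K$-Lipschitz in $(x,\theta)$. Let $\Psi:C([0,T];\mathbb R^n)\times\Theta\to[0,\infty)$ be $K$-Lipschitz; it measures the violation of constraints. Products carry the sum metric $d$.

An *$\eta$-interruption* is a pair $\pi=(E,v)$, where $E\subset[0,T]$ is a finite union of intervals of total length at most $\eta$, and $v:E\to2B$ is measurable. For $\omega=(\xi,\theta)\in\mathbb R^n\times\Theta$, let $x^\pi_\omega$ solve

$$x(0)=\xi,\qquad \dot x=v\ \text{ on }E,\qquad \dot x=f(t,x,\theta)\ \text{ off }E.$$

Put $\psi^\pi(\omega)=\Psi(x^\pi_\omega,\theta)$.

**Theorem 3.1.** *Let $\eta>0$ and $\omega_0$ satisfy $\psi^\varnothing(\omega_0)<\eta^2$, and assume:*

(D) *Whenever $\pi$ is an $\eta$-interruption, $d(\omega,\omega_0)\le\eta$ and $\psi^\pi(\omega)>0$, there is $\omega'$ with $\psi^\pi(\omega')+\eta\,d(\omega,\omega')<\psi^\pi(\omega)$.*

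*Then for every $\varepsilon>0$ there are an $\eta$-interruption $\pi$, a point $\omega$ with $d(\omega,\omega_0)\le\eta$ and $\psi^\pi(\omega)=0$, and a trajectory $y$ of $F$ such that*

$$y(0)=x^\pi_\omega(0),\qquad y(T)=x^\pi_\omega(T),\qquad\|y-x^\pi_\omega\|_\infty\le\varepsilon.$$

The *defect* of an arc $y$ is the function $t\mapsto\operatorname{dist}(\dot y(t),F(t,y(t)))$. Besides Ekeland's principle and the limiting calculus, we use three standard results; see [16].

(F) *Filippov's theorems.* Under (3.1), every relaxed trajectory is a uniform limit of trajectories through any prescribed point of its graph. If an arc on an interval of length $L\le1$ has defect at most $D$, then through any point of its graph passes a trajectory within $O(LD)$ of it in $W^{1,1}$.

(L) *The Lyapunov–Aumann theorem.* The integral of a bounded measurable multifunction with nonempty compact values is compact, and equals the integral of its convex hull.

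(M) *The nonsmooth maximum principle* [16, Theorem 9.3.1], in the case without controls. Let an arc minimize a Lipschitz function $\Lambda(x(t_0),x(t_1))$ subject to $\dot x=f(t,x)$, $x(t_0)\in Q$ and $h(t,x(t))\le0$. Here $f$ is measurable in $t$ and uniformly Lipschitz in $x$ near the arc, $Q$ is closed, and $h$ is as in (H3). Then there are multipliers $(\lambda,p,\mu)\ne0$ and $\gamma$ satisfying (2.1) for $f$, (2.5), and $(p(t_0),-q(t_1))\in\lambda\,\partial\Lambda+N_Q\times\{0\}$.

### Auxiliary problems

Make a change of time that is affine near $\alpha$ and $\beta$, and compose the data with the projection onto $z(t)+(w/2)B$. We may then assume that the data are defined for all $x$, that $F$ and $\{\phi\}$ satisfy (3.1), and that $g$ is globally Lipschitz. The conclusions are invariant under these changes.

By the Lipschitz parametrization theorem [10], $\operatorname{co}F$ has countably many Carathéodory selections, with a common Lipschitz constant, whose values are dense in each velocity set. Replace each of them by $\phi$ outside an arbitrary interval with rational ends, and enumerate all the resulting selections as $\phi_1,\phi_2,\dots$.

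Fix a large integer $i$ and put $\delta=1/i$. In this section the constants in $O(\delta)$ do not depend on $i$. Set

$$I_0=[\alpha-\delta,\alpha+\delta],\quad I_1=[\beta-\delta,\beta+\delta],\quad\alpha'=\alpha+\delta,\quad\beta'=\beta-\delta.$$

If $S$ fixes the initial time, take instead $I_0=\{\alpha\}$ and $\alpha'=\alpha$, and omit $Q_0,u_0,c_0$ below. Do likewise at the final time. At a fixed endtime, (2.3) imposes no restriction, since $N_S$ is invariant under translation along that time axis.

Let $\Theta$ consist of all $\theta=(\vartheta,a,b,y_0,y_1)$ such that $\vartheta\in\mathbb R^i_+$, $|\vartheta|_1\le1$, $a\in I_0$, $b\in I_1$, the arcs $y_0,y_1$ are trajectories on $I_0,I_1$, and

$$e=(a,y_0(a),b,y_1(b))\in S.$$

With the $\ell^1$ metric for $\vartheta$ and the $W^{1,1}$ metric for the arcs, $\Theta$ is complete. On $[\alpha',\beta']$ define

$$f=\phi+\sum_{j\le i}\vartheta_j(\phi_j-\phi),\qquad h_\sigma(t,x)=\max_{|y|\le\sigma}h(t,x+y),$$

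$$\Psi(x,\theta)=\max\Big\{g(e)-g(\bar e)+\sigma,\ \max_th_\sigma(t,x(t)),\ |R|\Big\},$$

where $R=(y_0(\alpha')-x(\alpha'),\,y_1(\beta')-x(\beta'))$.

Put $\eta=\delta/2$. By (F), we can choose $\sigma\in(0,\delta)$ and a point $\omega_0$, with $\xi=z(\alpha')$, $\vartheta=0$ and $e=\bar e$, for which $\psi^\varnothing(\omega_0)<\eta^2$.

Suppose (D) held. Apply Theorem 3.1 with $\varepsilon=\sigma$ and join $y_0$, $y$, $y_1$. The result is a trajectory within $O(\delta)$ of $z$, with endpoints in $S$ and cost at most $g(\bar e)-\sigma$. It satisfies the state constraint on $[\alpha',\beta']$ by the definition of $h_\sigma$, and elsewhere by (H5). For large $i$ this is impossible.

Hence there are an $\eta$-interruption $\pi=(E,v)$ and a point $\omega^*$, within $\eta$ of $\omega_0$, such that $\psi^\pi(\omega^*)>0$ and $\omega^*$ minimizes $\psi^\pi+\eta\,d(\cdot,\omega^*)$. Stars will denote the objects associated with $\omega^*$. In particular, $\|x^*-z\|_\infty=O(\delta)$ on $[\alpha',\beta']$.

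### Multipliers

We first replace $y_0,y_1$ by finitely many variables. By (L), the set

$$Q_1=\Big\{\Big(b,\int_{\beta'}^b\zeta,\int_{\beta'}^b|\zeta-\dot y_1^*|\Big):b\in I_1,\ \zeta(t)\in F(t,y_1^*(t))\Big\}$$

is compact. Define $Q_0$ in the same way, with integrals over $[a,\alpha']$.

Let $e=(a,x_0,b,x_1)\in S$, and let $(b,u_1,c_1)\in Q_1$ be generated by $\zeta$. Continue $\zeta$ by $\dot y_1^*$ after $b$. The arc through $(b,x_1)$ with velocity $\zeta$ has defect $O(|e-e^*|+c_1)$. Apply (F) to it, and do the same at the other end. It follows that the starred point, with $s^*=\psi^\pi(\omega^*)$ and $c_0^*=c_1^*=0$, minimizes

$$\max\{g(e)-g(\bar e)+\sigma,\ s,\ |R|\}+C\delta\big(|\xi-\xi^*|+|\vartheta-\vartheta^*|_1+|e-e^*|+c_0+c_1\big)$$

for a constant $C$ independent of $i$. Here

$$R=(x_0+u_0-x(\alpha'),\ x_1-u_1-x(\beta')).$$

The constraints are the interrupted differential equation, the restrictions on $\vartheta$, and

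$$h_\sigma(t,x(t))\le s,\qquad e\in S,\qquad(a,u_0,c_0)\in Q_0,\qquad(b,u_1,c_1)\in Q_1.$$

Let $(n_b,n_u,n_c)$ be a limiting normal to $Q_1$ at a point with $b\in\operatorname{int}I_1$. Then $-n_b$ lies between the essential infimum and supremum over $I_1$ of

$$\max\{\langle n_u,\zeta\rangle+n_c|\zeta-\dot y_1^*(t)|:\zeta\in F(t,y_1^*(t))\}.\tag{3.2}$$

For proximal normals, the lower bound follows by prolonging the generating selection with a maximizing one, and the upper bound by truncating it. Both bounds pass to limits. The corresponding statement for $Q_0$ has $n_a$ in place of $-n_b$. In particular, a normal with $n_u=0$ and $n_c=0$ vanishes. The intersection rule [12, Theorem 6.42] therefore expresses each normal to the last three constraints as a sum of normals to $S$, $Q_0$ and $Q_1$.

Apply (M), treating the extra variables as constant states. The cost multiplier can be taken to be $1$. Indeed, if it vanished, the costate of $s$ would give $\mu=0$, and the free right endpoint would then give $p=0$.

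The function $|R|$ is smooth if it is active in the maximum, because $s^*>0$. The sum and maximum rules thus give $\lambda\ge0$ and $(r_0,r_1)$ with

$$\lambda+\mu([\alpha',\beta'])+|(r_0,r_1)|=1,\qquad p(\alpha')=-r_0+O(\delta),\qquad q(\beta')=r_1,\tag{3.3}$$

$$(-h_0,-r_0,h_1,-r_1)\in\lambda\,\partial g(e^*)+N_S(e^*)+O(\delta)B.\tag{3.4}$$

By (3.2), up to $O(\delta)$, the number $h_1$ lies between the essential bounds of $H(\cdot,z(\beta),r_1)$ on $I_1$. Similarly $h_0$ lies, up to $O(\delta)$, between those of $H(\cdot,z(\alpha),-r_0)$ on $I_0$.

Gronwall's lemma bounds $p$ and $q$ independently of $i$. We have $\dot p=0$ on $E$, and

$$-\dot p(t)\in\operatorname{co}\partial_x\langle q(t),\phi(t,x^*(t))\rangle+O(\delta)B\quad\text{off }E.\tag{3.5}$$

Since $|\vartheta^*|_1<1$, the costates of the $\vartheta_j$ give

$$\int_{[\alpha',\beta']\setminus E}\langle q(t),(\phi_j-\phi)(t,x^*(t))\rangle\,dt\le O(\delta),\qquad j\le i.\tag{3.6}$$

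Finally, wherever $h_\sigma(t,\cdot)$ is differentiable, its gradient is a supergradient of $h(t,\cdot)$ at a maximizing point, and so is a Clarke gradient there. As $s^*>0$, for $\mu$-almost every $t$ we obtain

$$\gamma(t)\in\overline{\operatorname{co}}\bigcup\{\operatorname{co}\partial_xh(t',x'):|(t',x')-(t,z(t))|\le O(\delta),\ h(t',x')>0\}.\tag{3.7}$$

### Convergence

Let $i\to\infty$, extending the costates by constants to $[\alpha,\beta]$. Along a subsequence the costates converge uniformly, their derivatives converge weakly, the measures converge weak star, and the finite dimensional multipliers converge.

By (3.7) and the closure theorem for measures [16, Proposition 9.2.1], a further subsequence of the measures $\gamma\,d\mu$ converges to a measure of the same form satisfying (2.5). The functions $q$ then converge boundedly almost everywhere, and their final values converge to $q(\beta)$.

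The lengths of the sets $E$ tend to zero, so compactness of trajectories [16, Theorem 2.5.3] turns (3.5) into (2.1). Relations (3.3) give nontriviality, and (3.4) gives (2.4). The bounds on $h_0,h_1$ give (2.3). From (3.6),

$$\int_\alpha^\beta\langle q,\phi_j(t,z)-\dot z\rangle\,dt\le0\quad\text{for every }j,$$

which implies (2.2) by the choice of the $\phi_j$. Normalizing the multipliers proves the first assertion. For the last assertion, delete the term containing $g$ from $\Psi$. The same argument then gives $\lambda=0$. ∎

## 4. COMPENSATION AT ALL SCALES

In this section and the next, $F$ satisfies (3.1). For an arc $y$ on an interval $J$, write $\Delta y$ for its increment over $J$. A *family* is a continuous map from a finite graph, regarded as a topological space, into $W^{1,1}(J)$. The graph may be a single point. A *path* is a family indexed by $[0,1]$ whose arcs have a common initial point.

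**Lemma 4.1.** *Let $D_1,\dots,D_M$ be subsets of $RB\subset\mathbb R^n$ containing $0$.*

(i) *Every point of $\sum\operatorname{co}D_i$ is within $2nR$ of a point of $\sum D_i$.*

(ii) *Vectors $v_1,\dots,v_M\in RB$ with sum $v$ can be ordered so that, for each $j$, the $j$th partial sum is within $2nR$ of $(j/M)v$.*

(iii) *Let $1\le r\le n$ and $c>0$. Suppose that, for each subspace $V$ of dimension $r-1$, every $D_i$ contains a point at distance at least $cR$ from $V$. Then $\sum\operatorname{co}D_i$ contains an $r$-dimensional disc of radius $c'MR$, where $c'=c'(c,n)>0$.*

*Proof.* Part (i) follows from the Shapley–Folkman lemma [14]. Part (ii) is the Steinitz lemma [5] applied to $v_i-v/M$.

In (iii), choose points successively to obtain an $r$-simplex in $\operatorname{co}D_i$ of volume at least $(cR)^r/r!$. It contains a disc of radius $c''R$, with $c''>0$ depending only on $c,n$. Let $\Pi_i$ be the orthogonal projection onto the direction space of this disc. The sum of the discs contains a translate of $c''R(\sum\Pi_i)B$. The matrix $\sum\Pi_i$ has trace $rM$ and eigenvalues in $[0,M]$, so its $r$th largest eigenvalue is at least $M/n$. ∎

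Put $\kappa_1=1/800$ and

$$\kappa_{r+1}=\min\{\kappa_r,\ c'(\kappa_r/20,n)/800\},\qquad\kappa=\kappa_{n+1},\qquad j_r=2^{n+1-r}.$$

Fix $\nu\in(0,\kappa/20]$ with $1/\nu$ an integer, and then an integer

$$M\ge2000\,n/(\kappa\nu^{j_1}).\tag{4.1}$$

Finally let $N$ be a large integer. From now on, constants denoted by $C$ or implicit in $O(\cdot)$ may depend on the fixed data and on $\nu,M$, **but not on $N$ or on the scales below**.

For $1\le r\le n+1$, divide $[0,T]$ into equal *cells of level $r$*, of length $TN^{r-n-2}$. Each cell of level $r>1$ has $N$ *children* of level $r-1$.

To each cell of level 1 we attach a compact, possibly empty, set of $L^1$ velocities, called its *stock*. Stocks will be enlarged as we proceed. Their only purpose is to give strong compactness at the end.

### Frames

**Definition 4.1.** A *frame* on a cell $J$ of level $r$ consists of a *scale* $\rho>0$ and, if $r>1$, two disjoint *groups* $\mathcal A,\mathcal B$ of $M$ children each, with a frame on each of these children. Put

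$$u=\frac{\rho}{4M},\qquad\ell=\kappa_r\rho,\qquad\tau=\frac{\rho}{\sqrt N\,|J|}.$$

The frames in $\mathcal A$ must have scale $u$, and those in $\mathcal B$ must have scales in $[u,\nu^{-j_r}u]$. For $r=1$ the groups are empty. The *free part* $P$ is the part of $J$ outside the two groups.

For $\nu^{j_r}\rho\le\rho'\le\nu\rho$, the *successor* frame of scale $\rho'$ is defined recursively: replace the frames in $\mathcal B$ by their successors of scale $u'=\rho'/(4M)$, and then interchange the roles of the two groups. This is legitimate because $j_{r-1}=2j_r$. Primes will refer to the successor.

We next associate a class $\mathcal G(m)$ of arcs with each frame and each real number $m$, called the *margin*. Once the class is defined, the *moves of radius $R$* at $y\in\mathcal G(m)$ form the set

$$D(y,R)=\{\Delta Y(1)-\Delta y:\ Y\text{ is a path in }\mathcal G(m),\ Y(0)=y,\ |\Delta Y(s)-\Delta y|\le R\text{ for all }s\}.$$

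**Definition 4.2.** Proceed by induction on the level $r$, using the same margin throughout.

(a) An arc $y$ on $J$ *fits* a group if its restriction to each cell of the group belongs to the class of that cell. It fits the frame if it fits both groups.

(b) Let $y$ fit a group $\mathcal C$ whose frames have scale $u$. Put $\ell=4\kappa_rMu$ and

$$Z_R(y)=\Delta y+\sum_{I\in\mathcal C}\operatorname{co}D(y|_I,R).$$

The group *balances $y$ along* a subspace $W$ of dimension $r-1$ if

$$\Delta y+(W\cap100\ell B)\subset Z_{3u}(y)+40nuB.$$

An arc is *balanced* for a frame if it fits the frame and $\mathcal A$ balances it along some subspace. At level 1, every arc is balanced along $\{0\}$.

(c) An arc $y$ belongs to $\mathcal G(m)$ if it has a *witness*. This is a path $Y$ of balanced arcs, with $Y(0)=y$, such that:

* on $P$, every $Y(s)$ has defect at most $\tau-m$;
* on each level 1 cell in $P$, the velocity of every $Y(s)$ is in the stock;
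* $|\Delta Y(s)-\Delta y|\le10\ell$ for all $s$;
* $Y(1)$ is balanced along a subspace $W$ with $\operatorname{dist}(\Delta Y(1)-\Delta y,W)\ge\ell/4$.

Thus the group $\mathcal A$ supplies $r-1$ directions of motion, and the witness supplies one more.

These properties persist when stocks are enlarged or the margin is decreased. By induction and (3.1), they also persist when an arc is translated by a vector $b$, at a cost of $|b|$ in margin. The same moves and the same balancing subspaces remain available.

We shall often change the velocity of an arc on certain cells while keeping its initial point. Each remaining piece is then translated by at most the sum of the changes in the increments, and the preceding observation applies to it.

### Three operations

**Lemma 4.2 (repair).** *Let $Y$ be a family with defects at most $D>0$ on $P$. There is a family $Y'$ on the same graph, with the same initial points and the same velocities off $P$, whose defects on $P$ are at most $3|J|D$ and which satisfies*

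$$\|\dot Y'(s)-\dot Y(s)\|_{L^1}\le2|J|D.$$

*At each vertex, the change of velocity is pointwise at most the original defect.*

*Proof.* Subdivide the graph so that $Y$ oscillates by at most $|J|D/2$ in $W^{1,1}$ on each edge. At a vertex $s$, use on $P$ a measurable nearest point $v_s(t)\in F(t,Y(s)(t))$ to $\dot Y(s)(t)$. Along an edge from $s$ to $s'$, use $v_{s'}$ before a switching time and $v_s$ after it, and let the switching time traverse $J$. The estimates follow from (3.1). ∎

In the next two lemmas, $\mathcal C$ is a group in a cell of level $r$. Its frames have scale $u$, and $\rho=4Mu$, $\ell=\kappa_r\rho$. Let $y$ fit $\mathcal C$ with margin $m$. A *variant* of $y$ is an arc with the same initial point and the same velocity off $\mathcal C$, which fits $\mathcal C$ with margin $m-C\rho$, and whose increment on each cell of $\mathcal C$ differs from that of $y$ by at most $4u$.

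**Lemma 4.3 (transport).** *Let a family $Y$ fit $\mathcal C$ and oscillate by at most $u/(4M)$ in the uniform norm on each edge. Let $R\in\{u,3u\}$, and choose $c_s\in Z_R(Y(s))$ at each vertex $s$. Then there is a family $Y'$, with each $Y'(s)$ a variant of $Y(s)$, such that:*

(i) *On an edge $[s,s']$, the increment $\Delta Y'$ stays within $30nu$ of the segment $[c_s,c_{s'}]$. At a vertex, $|\Delta Y'(s)-c_s|\le6nu$, and $Y'(s)=Y(s)$ if $c_s=\Delta Y(s)$.*

(ii) *If $R=u$, the increment on each cell changes by at most $2u$, and each arc $y'$ of $Y'$ over $[s,s']$ satisfies*

$$Z_u(Y(s))\cup Z_u(Y(s'))\subset Z_{3u}(y')+uB.$$

*An isolated vertex counts here as an edge with $s=s'$.*

*Proof.* At a vertex $s$, Lemma 4.1(i) gives moves of radius $R$, one in each cell, whose sum is within $6nu$ of $c_s-\Delta Y(s)$. Use the velocities at the ends of the corresponding paths. Choose constant paths if $c_s=\Delta Y(s)$.

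Along an edge, let the initial point and the velocity off $\mathcal C$ follow $Y$. Change the cells of $\mathcal C$ one at a time. In each cell, retrace the move made at $s$, follow the velocity of $Y$ from $s$ to $s'$, and then make the move chosen at $s'$. Every restriction so obtained is a translate, by $O(\rho)$, of an arc in the original class. Its increment differs from that of $Y$ by at most $R+u$.

During its turn, the increment of a cell changes by at most $7u$. Order the cells by Lemma 4.1(ii). The completed turns contribute an error of at most $14nu$, the current turn $7u$, the variation of the increment off $\mathcal C$ at most $u$, and the vertices $6nu$. This proves (i).

If $R=u$, all positions reached in a given cell by moves at $s$ or at $s'$ are joined through the paths just described. Their increments differ pairwise by at most $3u$. After translation, each is therefore reached from the current position by a move of radius $3u$. The increment off $\mathcal C$ varies by at most $u$, and (ii) follows. ∎

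**Lemma 4.4 (steering).** *Let $Y$ be a path of arcs balanced by $\mathcal C$. Put $c=\Delta Y(0)$, and assume that $|\Delta Y(s)-c|\le50\ell$ for all $s$. Let $\mathcal C$ balance $Y(1)$ along $W$, and let $\delta\ge700nu$. Then at least one of the following holds.*

(a) *We have $\operatorname{dist}(\Delta Y(1)-c,W)\le\delta$, and there is a path from $Y(0)$ to a variant of $Y(1)$ whose increments stay within $2\delta$ of $c$.*

(b) *There is $s^*$ such that, for every subspace $V$ of dimension $r-1$, some path from $Y(0)$ to a variant $y^*$ of $Y(s^*)$ has increments within $5\delta$ of $c$, and $\operatorname{dist}(\Delta y^*-c,V)\ge0.9\,\delta$.*

*All these paths consist of variants of arcs of $Y$. Alternative* (b) *is impossible if $r=n+1$.*

*Proof.* Choose $0=s_0<\dots<s_L=1$ as required in Lemma 4.3, and balancing subspaces $W_j$ at these points, with $W_L=W$. Let $a_j$ be the point of $\Delta Y(s_j)+W_j$ nearest to $c$. Then $a_0=c$, and $a_j$ is within $40nu$ of $Z_{3u}(Y(s_j))$.

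If $|a_j-c|\le\delta$ for all $j$, Lemma 4.3 gives a path that stays within $70nu\le\delta/10$ of the polygon $a_0\dots a_L$. This proves (a).

Otherwise, let $j$ be the first index with $d=|a_j-c|>\delta$, and put $s^*=s_j$. Given $V$, the $r$-dimensional space $W_j+\mathbb R(a_j-c)$ contains a unit vector $e\perp V$. Choose its sign so that

$$e=t(a_j-c)/d+e',\qquad t\ge0,\quad e'\in W_j.$$

Put $b=a_j+d\,e'/|e'|$, or $b=a_j$ if $e'=0$. Then

$$\langle e,b-c\rangle\ge d,\qquad|b-c|\le\sqrt2\,d,\qquad b\in\Delta Y(s_j)+(W_j\cap100\ell B).$$

Apply Lemma 4.3 to follow the polygon $a_0\dots a_{j-1}b$ within $\delta/10$. On the last edge, advance the velocity off $\mathcal C$ to that of $Y(s_j)$ before moving any cell of $\mathcal C$. This leaves the estimates in that lemma unchanged. Until the cells begin to move on this edge, the increment is within $2\delta$ of $c$. From then on, all the arcs are variants of $Y(s_j)$.

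If the increment never reaches distance $5\delta$ from $c$, the whole path serves in (b). Otherwise stop when it first does so. The increment is then within $\delta/10$ of a point $(1-t')a_{j-1}+t'b$, where $\delta+\sqrt2\,t'd\ge4.9\,\delta$. Consequently

$$\langle e,\Delta y^*-c\rangle\ge t'd-1.1\,\delta>0.9\,\delta.$$

Finally, if $r=n+1$ then $V=\mathbb R^n$, so (b) cannot hold. ∎

### Passage to a smaller scale

The essential point of the next result is that its geometric constants do not deteriorate when it is applied repeatedly.

**Proposition 4.5.** *There is a constant $C$ such that the following holds for large $N$. Consider a frame of level $r$ and scale $\rho$, a successor of scale $\rho'$, and a margin $m\ge C\rho$.*

(i) *Suppose $m\le N\tau'/(8M)$, and let a family $Y$ fit the frame. By changing only the velocities on $\mathcal B$, and the increment on each cell of $\mathcal B$ by at most $3u'$, one obtains a family balanced for the successor with margin $m-C\rho$.*

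(ii) *Suppose $r\le n$ and $m\le\tau'/2$, and let $Y$ be a family in $\mathcal G(m)$. There is a family $Y'$ in $\mathcal G'(m-C\rho)$, on the same graph and with the same initial points, such that*

$$|\Delta Y'(s)-\Delta Y(s)|\le\rho'.$$

*For every $s$ and every subspace $V$ of dimension $r-1$, the set $D(Y'(s),\rho')$ contains a vector at distance at least $\ell'/20$ from $V$.*

*In both parts the stocks remain compact, and each element added to a stock is within $C\rho$ in $L^1$ of an old one.*

*Proof.* We use induction on $r$. Each step uses a bounded number of operations, and each operation costs $O(\rho)$ in margin.

(i) For $r=1$ there is nothing to prove. For $r>1$, apply (ii) at level $r-1$ to each cell of $\mathcal B$. The tolerance $\tau$ of its successor is $N\tau'/(4M)$, so the condition on the margin is met. Each increment changes by at most $u'$.

Reassemble the arcs and subdivide the graph as in Lemma 4.3. Form the sets $Z_{u'}$ with the group $\mathcal B$. By Lemma 4.1(iii) and the choice of $\kappa_r$, at each vertex $s$ this set contains a disc $c_s+D_s$ of dimension $r-1$, centre $c_s$ and radius $200\ell'$.

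Apply Lemma 4.3 with these centres and $R=u'$. Let $y'$ be a resulting arc over an edge $[s,s']$. Its increment is within $30nu'$ of $(1-t)c_s+tc_{s'}$ for some $t\in[0,1]$. The convex set $Z_{3u'}(y')+u'B$ contains

$$(1-t)c_s+tc_{s'}+(1-t)D_s+tD_{s'}.$$

One of the last two discs has radius at least $100\ell'$. Hence $\mathcal B$ balances $y'$.

(ii) Subdivide the graph so that $Y$ oscillates uniformly by at most $\rho'/2$ on each edge. At each vertex attach a new edge carrying a witness for that vertex. Apply Lemma 4.2 to the enlarged family with $D=\tau$, and add the repaired velocities to the stocks. Then apply (i). Call the result $\widetilde Y$.

For large $N$, the increments have changed by at most

$$2\rho/\sqrt N+3Mu'\le\rho'.$$

The old group $\mathcal A$ still balances every arc along the same subspaces as before. The old group $\mathcal B$ now balances every arc at the new scale. The defects on $P$ are $O(\rho)$.

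Let $Y'$ be the restriction of $\widetilde Y$ to the original graph. Fix $s$, and put $y=Y'(s)$ and $c=\Delta y$. Follow $\widetilde Y$ from $s$ to an adjacent vertex and then along the attached edge. Translate these arcs so that they have the initial point of $y$. The increments on this path are within $10\ell+3\rho'\le50\ell$ of $c$. At its end, $\mathcal A$ balances the arc along a subspace $W$, and the distance from the increment to $c+W$ is at least

$$\ell/4-3\rho'>\ell'.$$

By (4.1), Lemma 4.4 applies to $\mathcal A$ with both $\delta=\ell'$ and $\delta=\ell'/10$. In both cases alternative (b) must hold.

All the variants supplied by that lemma are balanced for the successor frame, since their restrictions to the old group $\mathcal B$ have only been translated. Their velocities on $P$ are in the stocks. Their defects there are $O(\rho)$, which is at most $\tau'/2$ because $\tau'\ge\sqrt N\rho'/T$. They may therefore be used in witnesses for $\mathcal G'(m-C\rho)$.

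First take $\delta=\ell'$. After $s^*$ has been determined, choose for $V$ a subspace along which $\mathcal B$ balances the arc at $s^*$. We obtain a witness for $y$, with the stronger bounds $5\ell'$ and $0.9\ell'$ in place of $10\ell'$ and $\ell'/4$.

This slack gives more. Suppose an arc is joined to $y$ by a path of such variants whose increments stay within $\ell'/2$ of $c$. It also has a witness: return to $y$, and follow the witness just constructed.

Now take $\delta=\ell'/10$ and an arbitrary $V$. The path in alternative (b) stays within $\ell'/2$ of $c$, so it lies entirely in $\mathcal G'(m-C\rho)$. It defines a move of radius $\rho'$ at distance at least $0.09\ell'\ge\ell'/20$ from $V$.

New stock elements arise only from Lemma 4.2, which gives the last assertion. ∎

## 5. PROOF OF THEOREM 3.1

### Corrections and constants

By Ekeland's principle and (D), if $\pi$ is an $\eta$-interruption and

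$$d(\omega,\omega_0)+\psi^\pi(\omega)/\eta\le\eta,$$

then $\psi^\pi$ has a zero within $\psi^\pi(\omega)/\eta$ of $\omega$. In particular, $\psi^\varnothing$ has a zero at distance less than $\eta$ from $\omega_0$. We start from this zero.

Gronwall's lemma now gives a constant $C_1\ge2n+2$, depending only on $n,T,K,\eta$, with the following property. Suppose that $\psi^{(E,v)}(\omega)=0$ and $d(\omega,\omega_0)+C_1s\le\eta$. If $v$ is changed by at most $2nTs$ in $L^1$, keeping its values in $2B$, then a zero can be restored so that

$$\text{the parameter, the arc, and its velocity off }E\text{ each change by at most }C_1s.\tag{5.1}$$

The last two bounds are uniform in time.

Choose $\nu\le\kappa/(100C_1)$ and then $M$, as in Section 4. Take $N$ large, with $N/(4M)$ a power of $1/\nu$. The construction runs through stages $k\ge k_0$, where $k_0$ is large and is chosen last. For a cell $I$ with parent $I^+$, put

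$$u_k(I)=\frac{\nu^k|I^+|}{4M},\qquad\text{and put}\qquad m_k=N^{1/4}\nu^k.$$

### The data at stage $k$

Certain cells of level at most $n$ are *marked*. Marks are permanent, and no cell has more than $2M$ marked children. The union $E$ of the marked cells therefore satisfies

$$|E\cap J|\le2nM|J|/N\tag{5.2}$$

for every cell $J$ not contained in a marked cell. In particular, $|E|\le\eta$.

We have an interruption $\pi_k=(E,v_k)$ and a zero $\omega_k$ of $\psi^{\pi_k}$, with associated arc $x_k$. A second arc $\hat x_k$ agrees with $x_k$ except in the interiors of the maximal marked cells.

There is also a collection of nonoverlapping *live* cells, of three kinds. Their frames are used with margin $m_k$.

**Testing cells.** A testing cell $J$ is unmarked. It has a frame of scale $\rho=\nu^k|J|$, whose groups consist of its marked children. It carries a path $Y_J$ of balanced arcs with initial point $x_k(\inf J)$. The arcs $Y_J(0)$ and $\hat x_k$ have the same velocity on the groups, and

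$$\|Y_J(0)-\hat x_k|_J\|_\infty\le\nu\rho,\qquad\text{all defects on }P\text{ are at most }\nu^{k+1}.\tag{5.3}$$

Either all increments on $Y_J$ are within $2\ell$ of $\Delta Y_J(0)$, or the cell has been declared *stuck*. In the latter case they are within $5\ell$ of it, and $Y_J(1)$ is balanced along a subspace $W$ with

$$\operatorname{dist}(\Delta Y_J(1)-\Delta Y_J(0),W)\ge0.9\,\ell.\tag{5.4}$$

A cell of level $n+1$ is never stuck.

**Waiting cells.** A waiting cell $J$ is marked. It keeps the frame and, up to translation, the path that it had when it became stuck. On it, $\hat x_k=Y_J(0)$. Its fixed scale is at most $u_{k+1}(J)$.

**Ready cells.** A ready cell $J$ is marked, has a frame of scale $u_k(J)$, and satisfies $\hat x_k|_J\in\mathcal G(m_k)$.

A maximal marked cell that is neither live nor in a group of a testing cell is *dead*. Initially there are no marked or live cells, and $\hat x_{k_0}=x_{k_0}$.

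### From stage $k$ to stage $k+1$

*Step 0: changes of status.* Go through the stuck cells in order of decreasing level. If such a cell is still live, mark it and declare it waiting. If its parent now has $2M$ marked children, *discard* the other children: every live cell contained in them ceases to be live.

Next, *open a test* on each cell having $2M$ ready children. These children cease to be live and become the two groups of its frame. When $k=k_0$, open a test on every cell of level 1.

*Step 1: new velocities on the marked cells.* Modify the velocity of $\hat x_k$ as follows.

(a) On a ready cell, apply Proposition 4.5(ii) to the single arc $\hat x_k$, with $\rho'=\nu\rho$.

(b) On a testing cell, apply Proposition 4.5(i) to $Y_J$, with $\rho'=\nu\rho$. For a newly opened test, apply it to the single arc $\hat x_k|_J$ instead. On the groups, adopt the velocity of the first arc of the resulting family.

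(c) On a newly marked cell, adopt the velocity of $Y_J(0)$.

(d) On a waiting cell whose scale $\rho$ equals $u_{k+1}(J)$, apply Lemma 4.2 to $Y_J$. Add the repaired velocities to the stocks, adopt the velocity of the repaired $Y_J(0)$, and declare the cell ready.

To justify (d), write $\rho=\nu^{k_1}|J|$. By (5.3), and the bounds on the translations made in Step 2 since stage $k_1$, the defects on $P$ before repair are at most $3C_1\nu^{k_1+1}$. Repair changes increments by at most $6C_1\nu\rho\le0.06\,\ell$ and leaves defects at most $\rho$. By (5.4), the repaired path is a witness.

(e) On a dead cell, replace the velocity by a nearest point of $F(t,\hat x_k(t))$.

In every case,

$$\text{the increment on a maximal marked cell }I\text{ changes by at most }3u_{k+1}(I).\tag{5.5}$$

For (a)–(d), this follows from the estimates already given. In (e), even the $L^1$ change of velocity is at most $u_{k+1}(I)$, for the following reasons. An arc in a class of scale $\rho$ with nonnegative margin has integrated defect $O(\rho/\sqrt N)$. This covers cells that were ready or belonged to a group. A formerly waiting cell has integrated defect at most its own scale. A cell that was already dead has defect $O(\nu^k)$, because it was treated in the preceding stage, and its length is $|I^+|/N$.

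*Step 2: correction.* On each maximal marked cell, add a constant to $\dot x_k$ so that its integral equals the new increment. This defines $v_{k+1}$. Each parent has at most $2M$ marked children, and there are $n$ levels of parents. By (5.5), the total $L^1$ change is at most $2nT\nu^{k+1}$.

Apply (5.1) with $s=\nu^{k+1}$ to obtain $\omega_{k+1}$ and $x_{k+1}$. The changes over all stages are summable. For large $k_0$, the parameters therefore stay in the required ball, and $|v_{k+1}|\le2$.

Define $\hat x_{k+1}$ from $x_{k+1}$ by using the new velocities on the maximal marked cells. Translate each stored path to its new initial point. Dead cells now have defect $O(\nu^k)$.

*Step 3: continuation of the tests.* Let $J$ be a testing cell, and write $\rho=\nu^k|J|$ and $\rho'=\nu\rho$. On $P\setminus E$, the arc $\hat x_{k+1}$ is a relaxed trajectory. On $P\cap E$, its integrated defect is $O(\rho/N)$ by (5.2).

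Apply (L) on a fine partition of $P$. We obtain an arc $y$ on $J$, with the same initial point and the same velocity on the groups as $\hat x_{k+1}$, such that

$$\dot y(t)\in F(t,\hat x_{k+1}(t))\ \text{ on }P,\qquad\|y-\hat x_{k+1}|_J\|_\infty\le\nu\rho'/2.$$

For a newly opened test, take the constant path at $y$.

Otherwise, compare $y$ with the current $Y_J(0)$. Their velocities agree on the groups. By (5.3), the estimate in (e), and (5.1),

$$\|y-Y_J(0)\|_\infty\le2C_1\nu\rho.$$

Join $y$ to $Y_J(0)$ by moving a single switching time between their velocities, and prefix this path to $Y_J$. Both groups balance all the resulting arcs, each at its own scale. The defects on $P$ are at most

$$(1+C_1)\nu^{k+1}+O(\rho)\le2C_1\nu^{k+1},$$

since $|J|\le T/N$.

Repair this path by Lemma 4.2. Its first arc moves by at most $\nu\rho'/2$, and the defects on $P$ become $O(\rho)$. All its increments are now within

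$$2\ell+14C_1\nu\rho\le50\ell$$

of the first one.

Apply Lemma 4.4 with the old group $\mathcal A$ and $\delta=\ell'$. In case (a), take the resulting path as the new $Y_J$. In case (b), choose for $V$ a subspace along which the old group $\mathcal B$ balances the arc at $s^*$, take the resulting path, and declare the cell stuck.

In either case the new path is balanced for the successor frame. Its defects on $P$ are $O(\rho)\le\nu^{k+2}$. Thus (5.3) holds at stage $k+1$, and so does (5.4) if the cell is stuck.

It remains to check the margins. All scales in use are $O(\nu^k)$, so one stage costs $O(\nu^k)$ in margin. For large $N$, this is less than $m_k-m_{k+1}$. The upper bound on the margin needed in Step 1(a), (b) and (d) is, in each case,

$$m_k\le\sqrt N\,\nu^{k+1}/(8M),$$

which also holds for large $N$. None of these requirements on $N$ depends on $k$. The induction is complete.

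### Convergence

There are finitely many cells. Each is opened at most once and marked at most once, and waiting lasts finitely many stages. From some stage on, therefore, no status changes and no cell is waiting or stuck.

The live cells then partition $[0,T]$. To see this, descend from a cell of level $n+1$ through cells on which no test has ever been opened. Each such cell has fewer than $2M$ marked children, since otherwise they would have become ready and a test would have been opened. Hence none of its children has been discarded. The descent stops, at level 1 at the latest, at a cell on which a test has been opened. That cell is still live.

The parameters $\omega_k$ converge, and the functions $v_k$ converge uniformly on the final set $E$. Hence $x_k$ converges uniformly to an arc $x=x^\pi_\omega$, with $d(\omega,\omega_0)\le\eta$ and $\psi^\pi(\omega)=0$.

On a ready cell $J$ put $y_{J,k}=\hat x_k|_J$, and on a testing cell put $y_{J,k}=Y_J(1)$. In both cases the defects tend to zero uniformly, and the values at the two ends of $J$ tend to those of $x$.

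The velocities $\dot y_{J,k}$ are relatively compact in $L^1$. On the free part of a testing cell they change only through repair, by $O(\nu^k)$ at stage $k$, so they converge there. Everywhere else they belong to the stocks. After the last change of status, each stock at stage $k+1$ is compact and lies within $O(\nu^k)$ of the stock at stage $k$. The union of these stocks is therefore totally bounded.

Along a subsequence, the arcs $y_{J,k}$ thus converge in $W^{1,1}$ on every live cell. Since $F$ has closed values and is Lipschitz in $x$, the limits are trajectories of $F$. They agree with $x$ at the ends of the cells, and so join to form a trajectory $y$ with $y(0)=x(0)$ and $y(T)=x(T)$.

Finally, $|\dot y|\le1$, $|\dot x|\le2$, and every live cell has length at most $T/N$. Hence $\|y-x\|_\infty\le3T/N$, which is at most $\varepsilon$ for large $N$. ∎
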